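# Bayesian nonparametric estimation at many points under Gaussian, log-concave and polynomial priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function in a ball of the periodic Sobolev space $S_q$, $q>\frac12$, is observed in white noise. Its values are estimated by posterior means under a prior that does not depend on the sample size $n$. Li and Zhao (Statist. Probab. Lett. 58 (2002) 23) proved that a Gaussian prior on $S_q$ misses the minimax squared-error rate $n^{-(2q-1)/(2q)}$ at every point. We determine, up to constant factors, which bounds on the maximum risk such priors can meet, jointly in $n$ and in the point. In particular, for $0\le d\le1$, a Gaussian prior on $S_q$ can attain the rate $n^{-(2q-1)/(2q+d)}$ infinitely often at each point of a set if and only if the set has zero $d$-dimensional Hausdorff measure. Their theorem is the case $d=0$. The case $d=1$ shows that a power of $n$ is lost almost everywhere. Among priors on $S_q$ that charge the open ball, the same characterization holds with denominator $2q+d/2$ for log-concave priors, and with $2q+d/k$ for polynomials of degree $k$ in Gaussian variables.

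*Keywords:* Point estimation; Gaussian prior; Log-concave prior; Wiener chaos; Hausdorff measure; Optimal rate

## 1. Introduction

A statistician who believes that a regression function lies in the Sobolev space $S_q$ will want a prior that lives on $S_q$. Zhao (2000) showed that Gaussian priors of this kind miss the minimax rate for the whole function. Li and Zhao (2002) proved the same for the value at one point, with no restriction on the covariance. They also gave a Gaussian prior, half a derivative rougher than $S_q$, that is optimal at every point, and they asked whether some non-Gaussian prior on $S_q$ is optimal.

Their theorem does not say how much is lost. Moreover, a single posterior is used to estimate $f(x)$ at many points $x$. We show that the loss is governed by one summability condition, which all points and all sample sizes share, and that this condition is the only obstruction.

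For Gaussian priors on $S_q$ this gives the following. At one prescribed point the rate $((\log n)^b/n)^{(2q-1)/(2q)}$ is attainable exactly when $b>1$. At almost every point the maximum risk is of larger order than $n^{-(2q-1)/(2q+1)}$. On a nonempty set of packing dimension $d$, the supremum of the attainable exponents is $(2q-1)/(2q+d)$.

We obtain equally exact answers for log-concave priors on $S_q$ and for priors on $S_q$ that are polynomials of degree $k$ in Gaussian variables. Here we assume that the prior charges the interior of the ball over which the risk is maximized. The dimension $d$ is then replaced by $d/2$ and $d/k$, respectively. For example, when $q=1$ the minimax exponent is $1/2$, while the best exponents on an interval are $1/3$ for Gaussian priors, $2/5$ for log-concave priors and $k/(2k+1)$ for degree $k$. The question of Li and Zhao therefore has a negative answer within these classes. We do not treat arbitrary priors.

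Knapik et al. (2011) give rates for linear functionals under Gaussian priors that are diagonal in the basis defining $S_q$. Arbel et al. (2013) find a polynomial pointwise loss for a particular sieve prior, and Cai et al. (2007) study the conflict between global and pointwise optimality for general estimators. Castillo (2008) bounds Gaussian contraction rates from below through the concentration function. The lower bounds for arbitrary Gaussian priors in Giordano et al. (2022) and Agapiou and Wang (2024) rest on the suboptimality of linear estimators, whereas in our problem linear estimators are rate optimal. The effect of the tails of a series prior on global rates is studied by Agapiou et al. (2021, 2026). We know of no published determination of the best pointwise rates over any of our three classes.

Two further results concern Gaussian priors only. The first joins the two theorems of Li and Zhao. If $s>\frac12$ and $q-\frac12\le s\le q$, then $2(q-s)$ is the critical dimension for sets on which a Gaussian prior on $S_s$ can attain the minimax rate of $S_q$. The second shows that the loss does not depend on letting the true function change with $n$ and $x$. For every Gaussian prior on $S_q$ there is one function in the ball at which the minimax rate fails on a set of Hausdorff dimension at least $(2q-1)/(2q)$, and this number cannot be increased.

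## 2. Preliminaries

We identify $[0,1)$ with the circle and put $\varphi_1=1$, $\varphi_{2l}(x)=\sqrt2\cos(2\pi lx)$, $\varphi_{2l+1}(x)=\sqrt2\sin(2\pi lx)$. For $f=\sum\theta_i\varphi_i$ the observations are

$$y_i=\theta_i+n^{-1/2}\varepsilon_i,\qquad i\ge1,\qquad \varepsilon_i\ \text{i.i.d. } N(0,1). \tag{1}$$

All results are stated for this model. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1)$, and set

$$\|f\|_q^2=\sum i^{2q}\theta_i^2,\qquad S_q=\{f:\|f\|_q<\infty\},\qquad S_q(B)=\{f:\|f\|_q^2\le B\}.$$

The numbers $q>\frac12$ and $B>0$ are fixed. Given a prior $\Pi$, let $\hat f_n(x)$ be the posterior mean of $f(x)$, and let

$$R_n(x,f)=E_f(\hat f_n(x)-f(x))^2,\qquad R_n(x)=\sup_{f\in S_q(B)}R_n(x,f).$$

The laws of $y$ under different $f\in L_2$ are equivalent, so the version of the posterior mean is immaterial. The positive constants $c,C$ may change from line to line. They do not depend on $n$, on $x$, or on the dyadic intervals introduced below.

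For $\eta>0$, a point $x$ and an even integer $M\ge2$, define

$$h=\eta(2M)^{-q}M^{-1/2}\sum_{M\le i<2M}\varphi_i(x)\varphi_i .$$

Since $\varphi_{2l}^2+\varphi_{2l+1}^2=2$, we have

$$\|h\|_q\le\eta,\qquad \|h\|=\eta(2M)^{-q},\qquad h(x)=\sqrt M\,\|h\|. \tag{2}$$

Any estimator of $f(x)$ has risk at least $h(x)^2\Phi(-\sqrt n\|h\|)$ at one of $\pm h$, where $\Phi$ is the normal distribution function. Taking $\eta=\sqrt B$ and $M\asymp n^{1/(2q)}$ gives the usual minimax lower bound

$$R_n(x)\ge c\,n^{-(2q-1)/(2q)}. \tag{3}$$

Throughout, $\mathcal C$ is one of the following classes of priors on $S_s$. The priors do not depend on $n$, and each class comes with an index $k$.

* **(G)** Gaussian priors, with any mean and covariance. Here $k=1$, $s>\frac12$ and $s\ge q-\frac12$.
* **(L)** Priors whose finite-dimensional marginals are log-concave. Here $k=2$ and $s\ge q$.
* **(P)** Polynomial priors of degree $k\ge2$: every $\theta_i$ is a mean-square limit of polynomials of degree at most $k$ in one common sequence of independent standard normal variables. Here $s\ge q$.

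In (L) and (P) we also require

$$\Pi(\|f\|_q^2<B)>0. \tag{4}$$

Any given prior on $S_q$ satisfies (4) for all large $B$. The case of main interest is $s=q$.

In each class, every finite linear combination $U$ of the $\theta_i$ satisfies

$$\|U\|_{L^p}\le C_k\,p^{k/2}\|U\|_{L^2}<\infty,\qquad p\ge2, \tag{5}$$

where $\|U\|_{L^p}=(E|U|^p)^{1/p}$. This is elementary for (G). It follows from the lemma of Borell (1974) for (L), and from hypercontractivity for (P); see Janson (1997, Chapter 5).

Let $\mathcal D_j$, $j\ge0$, consist of the half-open dyadic subintervals of $[0,1)$ of length $2^{-j}$. The letters $I,J$ always denote dyadic intervals. A *schedule* is a family of numbers $\lambda_I\in[1,\infty]$ with $\lambda_{[0,1)}=1$. It determines the rate

$$\rho_n(x)=\min\{|I|^{2q-1}:\ x\in I,\ n|I|^{2q}\ge\lambda_I\}. \tag{6}$$

The schedule $\lambda\equiv1$ gives the minimax rate. In general, $\lambda_I$ is the factor by which the sample size must be inflated to reach squared error $|I|^{2q-1}$ on $I$. We call a schedule *summable* if

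$$\sum_I|I|^{2(q-s)}\lambda_I^{-k}<\infty. \tag{7}$$

Our constructions use an orthonormal basis $\{1\}\cup\{\psi_I\}$ of sufficiently smooth periodized Daubechies wavelets. We need the following standard properties (Giné and Nickl, 2016, Chapter 4). The function $\psi_I$ is bounded by $C|I|^{-1/2}$ and vanishes outside an arc $I^*\supset I$ of length at most $C|I|$. If $f=\beta_*+\sum\beta_I\psi_I$, then

$$\|f\|_t^2\asymp\beta_*^2+\sum_I|I|^{-2t}\beta_I^2,\qquad t\in\{q,s\}. \tag{8}$$

## 3. Main results

We begin by realizing every summable schedule.

**Theorem 3.1.** *For every summable schedule there is a prior in $\mathcal C$ such that $R_n(x)\le C\rho_n(x)$ for all $n\ge1$ and all $x$.*

**Proof.** *Step 1: the prior.* Let $\zeta$ be standard normal in case (G), centered Laplace with variance one in case (L), and a product $Z_1\cdots Z_k$ of independent standard normal variables in case (P). In each case the density $g$ of $\zeta$ satisfies

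$$g(z)\ge c\exp(-C|z|^{2/k}). \tag{9}$$

To see this in case (P), put $u=(1+|z|)^{1/k}$ and condition on $Z_2,\dots,Z_k\in[u,u+1]$. Both the probability of this event and the conditional density at $z$ are at least $ce^{-Cu^2}$.

Let $\epsilon=(2q+3)/4$ in case (G) and $\epsilon=\frac12$ otherwise. Then $\epsilon>2(q-s)$. Define

$$v_I=\sup\{\lambda_J^{-k}(|J|/|I|)^{\epsilon}:\ |J|\le|I|,\ J\cap I^*\ne\emptyset\}\le1 .$$

The prior is the law of

$$f=\zeta_*+\sum_I|I|^qv_I^{1/2}\zeta_I\psi_I, \tag{10}$$

where $\zeta_*$ and the $\zeta_I$ are independent copies of $\zeta$. An interval $J$ meets a bounded number of arcs $I^*$ with $|I|=2^l|J|$, for each $l\ge0$. Hence

$$\sum_I|I|^{2(q-s)}v_I\le C\sum_J|J|^{2(q-s)}\lambda_J^{-k}\sum_{l\ge0}2^{l(2(q-s)-\epsilon)}<\infty,$$

and (8) gives $E\|f\|_s^2<\infty$. The prior is Gaussian, log-concave or polynomial of degree $k$, because these properties are preserved by linear maps and mean-square limits.

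If $s\ge q$, it also satisfies (4). Indeed, a remote tail of (10) has small $S_q$ norm with positive probability. The finitely many other coefficients are independent of this tail and are all small with positive probability.

*Step 2: one coordinate.* Let $X\sim N(\mu,1)$, and let $\delta(X)$ be the posterior mean for the prior $G$ given by the law of $\sigma\zeta$. Put $e(\mu,\sigma)=E_\mu(\delta(X)-\mu)^2$. By Jensen's inequality (compare Jiang and Zhang, 2009), for $t>0$,

$$e^{(\delta(X)-X)^2/2}\le\Big(\int e^{-(u-X)^2/2}\,G(du)\Big)^{-1}\le\frac{e^{(|X-\mu|+t)^2/2}}{G[\mu-t,\mu+t]}.$$

Therefore

$$e(\mu,\sigma)\le C\big(1+t^2-\log G[\mu-t,\mu+t]\big). \tag{11}$$

Together with (9), this yields

$$e(\mu,\sigma)\le C\big(t^2+(\mu^2/\sigma^2)^{1/k}+\log^+(\sigma/t)\big),\qquad t\ge1,\ \sigma>0. \tag{12}$$

We also have, for all $\sigma\ge0$,

$$e(\mu,\sigma)\le C(\mu^2+\sigma^2). \tag{13}$$

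If $\mu^2+\sigma^2\ge1$, this follows from (11) with $t=|\mu|+2\sigma$ and Chebyshev's inequality. Otherwise, note that the marginal density of $X$ under $G$ is at least $e^{-\sigma^2/2}$ times the standard normal density, by Jensen's inequality. Thus $E_0\delta^4\le e^{1/2}\sigma^4E\zeta^4$. The Cauchy–Schwarz inequality then gives $E_\mu\delta^2\le e^{\mu^2/2}(E_0\delta^4)^{1/2}\le C\sigma^2$, which proves (13).

In the normal case $\delta(X)=\sigma^2X/(1+\sigma^2)$, so that

$$e(\mu,\sigma)\le1+\mu^2/\sigma^4. \tag{14}$$

*Step 3: summation.* Under (10) we have $E\sum|\beta_I\psi_I(x)|<\infty$, so the posterior mean is computed coefficient by coefficient. Fix a true function in $S_q(B)$ with coefficients $\beta_I$. Write

$$\ell_I=n|I|^{2q},\qquad \mu_I=\sqrt n\,\beta_I,\qquad \sigma_I^2=\ell_Iv_I .$$

By (8), $\mu_I^2\le C\ell_I$. Count the constant function as one more term with $|I|=v_I=1$. Minkowski's inequality gives

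$$R_n(x,f)^{1/2}\le Cn^{-1/2}\sum_{I:\,x\in I^*}|I|^{-1/2}e(\mu_I,\sigma_I)^{1/2}. \tag{15}$$

This sum has a bounded number of terms at each level.

Let $J$ attain the minimum in (6), so that $\ell_J\ge\lambda_J\ge1$. By (13), the terms with $|I|<|J|$ contribute at most $C|J|^{q-1/2}$ to (15).

Suppose next that $|I|=2^l|J|$ with $l\ge0$ and $x\in I^*$. Then $\ell_I=2^{2ql}\ell_J$ and $\ell_J^{-k}2^{-\epsilon l}\le v_I\le1$. In cases (L) and (P), (12) with $t^2=\ell_J$ gives

$$e(\mu_I,\sigma_I)\le C(\ell_J+v_I^{-1/k}+l)\le C\ell_J2^{l/2}.$$

In case (G), (14) gives

$$e(\mu_I,\sigma_I)\le1+\frac{C}{\ell_Iv_I^2}\le1+C\ell_J2^{(3/2-q)l}.$$

In all cases $e(\mu_I,\sigma_I)\le C\ell_J2^{\kappa l}$, where $\kappa=\max(\frac12,\frac32-q)<1$. These terms therefore contribute at most

$$Cn^{-1/2}|J|^{-1/2}\ell_J^{1/2}\sum_{l\ge0}2^{-(1-\kappa)l/2}\le C|J|^{q-1/2}.$$

Since $|J|^{2q-1}=\rho_n(x)$, the proof is complete. □

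**Remark.** The prior (10) does not depend on $B$. It satisfies the bound on every ball, with a constant depending on the radius.

The priors (10) have independent wavelet coefficients. The next theorem shows that no other basis, and no dependence between coefficients, can improve on this family by more than a constant factor.

**Theorem 3.2.** *For every prior in $\mathcal C$ there is a summable schedule such that $R_n(x)\ge c\rho_n(x)$ for all $n\ge1$ and all $x$.*

The proof uses two lemmas. Put

$$t_j(x)=\sum_{i\ge2^j}\theta_i\varphi_i(x),\qquad u_I=|I|^{1-2q}\sup_{x\in I}E\,t_j(x)^2\quad(I\in\mathcal D_j),$$

where the expectation is under the prior. Li and Zhao (2002) divide the trace of the prior covariance among blocks of frequencies. Our first lemma divides it among locations as well.

**Lemma 3.1.** *For a prior in $\mathcal C$,*

$$\sum_I|I|^{2(q-s)}u_I\le C_s\,E\|f\|_s^2<\infty .$$

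**Proof.** Let $V_N=\sum_{i\le N}i^{2s}\theta_i^2$. By Minkowski's inequality and (5) with $p=4$, $\|V_N\|_{L^2}\le C\,EV_N$. The Paley–Zygmund inequality gives $\Pi(V_N\ge EV_N/2)\ge c$. Since $\sup_NV_N<\infty$ almost surely, it follows that $E\|f\|_s^2<\infty$.

Let $f_l=t_l-t_{l+1}$, so that $\|f_l'\|\le2\pi2^l\|f_l\|$. As in Gallagher (1967), sum the inequality

$$\sup_If_l^2\le|I|^{-1}\int_If_l^2+2\int_I|f_lf_l'|$$

over $I\in\mathcal D_l$. For $j\le l$ this gives

$$\sum_{I\in\mathcal D_j}\sup_If_l^2\le\sum_{I\in\mathcal D_l}\sup_If_l^2\le(1+4\pi)2^l\|f_l\|^2 .$$

By Minkowski's inequality,

$$\Big(2^{j(2s-1)}\sum_{I\in\mathcal D_j}\sup_It_j^2\Big)^{1/2}\le C\sum_{l\ge j}2^{-(l-j)(s-1/2)}\,2^{ls}\|f_l\|.$$

Because $s>\frac12$, Young's convolution inequality bounds the sum over $j$ of the squares by $C_s\sum_l2^{2ls}\|f_l\|^2\le C_s\|f\|_s^2$. Now take expectations. □

The second lemma is a form of the bias–variance trade-off of Low (1995) and the constrained risk inequality of Brown and Low (1996). We apply the latter idea on average over the prior, with a moment whose order is matched to the size of the perturbation.

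**Lemma 3.2.** *For a prior in $\mathcal C$ there are $\eta>0$ and $C_1<\infty$ with the following property. If $\|h\|_q\le\eta$ and $p=n\|h\|^2\ge2$, then for all $x$ and all $j\ge0$,*

$$R_n(x)^{1/2}\ge|h(x)|-C_1\Big\{(p2^j/n)^{1/2}+p^{k/2}\big(E\,t_j(x)^2\big)^{1/2}\Big\}. \tag{16}$$

**Proof.** Let $T=\sum_{i<2^j}y_i\varphi_i(x)$. Under the joint law of $f\sim\Pi$ and $y$, we have $T-f(x)=Z-t_j(x)$. Here $Z$ is centered normal, is independent of $f$, and has variance at most $2^j/n$.

In case (G), let $\bar f$ be the prior mean. The estimator is affine:

$$\hat f_n(x)=\bar f(x)+\langle w_{n,x},y-\bar f\rangle$$

for some $w_{n,x}\in L_2$. Its sampling variance $\|w_{n,x}\|^2/n$ is at most its Bayes risk, which is at most the Bayes risk of $T$. Thus

$$\|w_{n,x}\|^2\le2^j+n\,E\,t_j(x)^2. \tag{17}$$

Take $\eta=\sqrt B$. The biases at $h$ and $-h$ differ by $2(h(x)-\langle w_{n,x},h\rangle)$. Hence $R_n(x)^{1/2}\ge|h(x)|-\|w_{n,x}\|\,\|h\|$, and (16) follows from (17).

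In cases (L) and (P), use (4) to choose $\eta>0$ such that the set $F=\{f:\|f\|_q\le\sqrt B-\eta\}$ has positive prior probability. The partial sums of $t_j(x)$ are dominated by $C\|f\|_s$. By Lemma 3.1 they converge in mean square, so Fatou's lemma extends (5) to $U=t_j(x)$.

We have $\hat f_n(x)-T=E(f(x)-T\mid y)$, and conditional expectation is a contraction on $L^p$. Writing $\Delta$ for the expression in braces in (16), we obtain under the joint law

$$\|\hat f_n(x)-f(x)\|_{L^p}\le2\|T-f(x)\|_{L^p}\le C\Delta .$$

The likelihood ratio of $f+h$ to $f$ is $L=\exp(\sqrt n\langle h,\varepsilon\rangle-p/2)$. Its $L^{p/(p-1)}$ norm equals $\exp\{p/(2(p-1))\}$, which is at most $e$. By Hölder's inequality,

$$\int E_{f+h}|\hat f_n(x)-f(x)|\,\Pi(df)=E\big[L\,|\hat f_n(x)-f(x)|\big]\le C\Delta .$$

If $f\in F$, then $f+h\in S_q(B)$, and so

$$|h(x)|\le R_n(x)^{1/2}+E_{f+h}|\hat f_n(x)-f(x)| .$$

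Averaging over $F$ proves (16) with $C_1=C/\Pi(F)$. □

**Proof of Theorem 3.2.** *Step 1: one interval.* Fix an integer $a\ge1$ with $C_12^{-a/2}\le\frac14$. For $x\in I\in\mathcal D_j$, take the function $h$ of (2) with $M=2^{j+a}$ and with $\eta$ from Lemma 3.2. Then

$$p=n\|h\|^2=c_1n|I|^{2q},\qquad h(x)=(pM/n)^{1/2}=c_2|I|^{q-1/2},$$

where $c_1,c_2$ depend only on $\eta$, $a$ and $q$. The first term subtracted in (16) equals $C_12^{-a/2}h(x)\le h(x)/4$. The second is at most

$$C_1(c_1n|I|^{2q})^{k/2}\,u_I^{1/2}\,|I|^{q-1/2}.$$

Consequently, for a large enough constant $K\ge1$,

$$K\le n|I|^{2q}\le K^{-1}u_I^{-1/k}\quad\Longrightarrow\quad\inf_{x\in I}R_n(x)\ge\tfrac14c_2^2\,|I|^{2q-1}. \tag{18}$$

*Step 2: the schedule.* Put $\lambda_{[0,1)}=1$, and $\lambda_I=\max(1,K^{-1}u_I^{-1/k})$ for all other $I$. For these $I$ we have $\lambda_I^{-k}\le K^ku_I$, so the schedule is summable by Lemma 3.1.

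Given $n$ and $x$, let $J$ attain the minimum in (6), and let $I$ be the half of $J$ that contains $x$. Then $n|I|^{2q}<\lambda_I$. If $n|I|^{2q}\ge K$, then $\lambda_I>1$, so (18) applies. If $n|I|^{2q}<K$, then (3) gives

$$|I|^{2q-1}\le(K/n)^{(2q-1)/(2q)}\le CR_n(x).$$

In both cases $R_n(x)\ge c|I|^{2q-1}=c\,2^{1-2q}\rho_n(x)$. □

**Remark.** In cases (L) and (P) the proof uses only (4), (5) and $\Pi(S_s)=1$. Theorem 3.2 therefore holds for every prior with these three properties.

We now translate the two theorems into statements about sets of points. Let $\mathcal H^d$ denote Hausdorff measure, with $\mathcal H^0$ the counting measure. Let $N_j(A)$ be the number of intervals in $\mathcal D_j$ that meet $A$.

**Theorem 3.3.** *Let $A\subset[0,1)$, $\gamma\ge0$ and $b\ge0$. Put*

$$\alpha=\frac{2q-1}{2q+\gamma},\qquad r_n=\Big(\frac{(\log n)^b}{n}\Big)^{\alpha},\qquad d=k\gamma+2(q-s),$$

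*and suppose that $d\ge0$.*

(i) *There is a prior in $\mathcal C$ with $\liminf_nn^\alpha R_n(x)<\infty$ for every $x\in A$ if and only if $\mathcal H^d(A)=0$.*

(ii) *There is a prior in $\mathcal C$ with $\sup_{x\in A}R_n(x)=O(r_n)$ if and only if*

$$\sum_{j\ge1}N_j(A)\,2^{-dj}j^{-kb}<\infty. \tag{19}$$

(iii) *There is a prior in $\mathcal C$ with $R_n(x)=O(r_n)$ for each $x\in A$, the constant being allowed to depend on $x$, if and only if $A$ is a countable union of sets satisfying* (19).

**Proof.** By Theorems 3.1 and 3.2 we may replace priors by summable schedules and $R_n$ by $\rho_n$. In the schedules constructed below, $\lambda_{[0,1)}=1$ and all unspecified entries are infinite.

(i) Suppose that $\liminf n^\alpha\rho_n(x)<\infty$. Then for some integer $K$ and infinitely many $n$, there is an interval $I\ni x$ with $\lambda_I\le n|I|^{2q}$ and $n|I|^{2q+\gamma}\le K$. Thus $x$ belongs to infinitely many members of $\mathcal F_K=\{I:\lambda_I\le K|I|^{-\gamma}\}$. By (7),

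$$\sum_{I\in\mathcal F_K}|I|^d\le K^k\sum_I|I|^{2(q-s)}\lambda_I^{-k}<\infty .$$

The points covered infinitely often by $\mathcal F_K$ therefore form an $\mathcal H^d$-null set, which is empty when $d=0$. Taking the union over $K$ proves necessity.

Conversely, let $\mathcal H^d(A)=0$. We may assume $d>0$. For each $i\ge1$, cover $A$ by dyadic intervals with $\sum|I|^d\le2^{-i}$, and put $\lambda_I=|I|^{-\gamma}$ for every interval used. This schedule is summable. Each $x\in A$ lies in arbitrarily short intervals $I$ of these covers, and $\rho_n(x)\le Cn^{-\alpha}$ at $n=\lceil|I|^{-2q-\gamma}\rceil$.

(ii) Let $n_j=2^{(2q+\gamma)j}j^b$. If (19) holds, put $\lambda_I=2^{\gamma j}j^b$ for every $I\in\mathcal D_j$, $j\ge1$, that meets $A$. This schedule is summable. For $x\in A$ and $n_j\le n<n_{j+1}$ it gives $\rho_n(x)\le2^{-(2q-1)j}\le Cr_n$.

Conversely, suppose that $\sup_A\rho_n=O(r_n)$ for a summable schedule. Choose $K$ so large that, for all large $j$, we have $\sup_A\rho_n\le2^{-(2q-1)j}$ at $n=\lceil Kn_j\rceil$. Each member of $\mathcal D_j$ that meets $A$ then contains an interval $I\in\mathcal D_l$, for some $l\ge j$, with $\lambda_I\le n2^{-2ql}$. With $\tau=2q(k-1)+2s>0$, this interval satisfies

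$$|I|^{2(q-s)}\lambda_I^{-k}\ge n^{-k}2^{\tau l}\ge c\,2^{-dj}j^{-kb}\,2^{\tau(l-j)} .$$

Let $W_l$ be the contribution of $\mathcal D_l$ to (7). The $N_j(A)$ intervals just found are distinct, so

$$N_j(A)\,2^{-dj}j^{-kb}\le C\sum_{l\ge j}2^{-\tau(l-j)}W_l .$$

Summing over $j$ gives (19).

(iii) For necessity, apply (ii) to the sets $\{x\in A:R_n(x)\le Kr_n\text{ for all }n\ge K\}$, $K=2,3,\dots$.

For sufficiency, write $A=\bigcup A_i$ with each $A_i$ satisfying (19). Choose $j_i\ge1$ so that the terms $j\ge j_i$ of the series for $A_i$ sum to at most $2^{-i}$. Put $\lambda_I=2^{\gamma j}j^b$ whenever $I\in\mathcal D_j$ meets some $A_i$ with $j\ge j_i$. This schedule is summable, and the bound follows as in (ii). □

**Remark.** Take $s=q$. Part (i) with $d=0$ is Theorem 3.2 of Li and Zhao (2002), now also for the classes (L) and (P). With $d=1$ it shows that every prior in $\mathcal C$ has

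$$n^{(2q-1)/(2q+1/k)}R_n(x)\to\infty\quad\text{for almost every }x.$$

In part (ii), the condition is $b>1/k$ both for a single point with $\gamma=0$ and for the whole circle with $\gamma=1/k$.

The packing dimension $\dim_PA$ is the infimum of the numbers $d$ such that $A$ is a countable union of sets of upper box dimension at most $d$ (Falconer, 2003, Chapter 3). By (iii) and (3), the supremum of the exponents that one prior in $\mathcal C$ can attain at all points of a nonempty set $A$ is

$$\frac{2q-1}{2q+k^{-1}\dim_PA}.$$

**Remark.** Take the class (G) with $s\le q$, and $\gamma=b=0$. A Gaussian prior on $S_s$ can attain the minimax rate of $S_q(B)$, with no logarithmic loss, at all points of $A$ if $\dim_PA<2(q-s)$. It cannot do so if $\dim_PA>2(q-s)$. It cannot do so even along subsequences if $\mathcal H^{2(q-s)}(A)>0$. The negative and positive theorems of Li and Zhao sit at the two ends, $s=q$ and $s<q-\frac12$, of this range.

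In $R_n(x)$ the least favorable function may change with $n$ and $x$. Our last theorem holds it fixed.

**Theorem 3.4.** *For $0<d<1$ and $f\in S_q$, let*

$$A_d(f)=\Big\{x:\ \limsup_n\,n^{(2q-1+d)/(2q+1)}R_n(x,f)=\infty\Big\}.$$

(i) *For every Gaussian prior on $S_q$ and every such $d$, there is an $f\in S_q(B)$ for which $A_d(f)$ has Hausdorff dimension at least $d$.*

(ii) *There is a Gaussian prior on $S_q$ for which $A_d(f)$ has Hausdorff dimension at most $d$, for all $f\in S_q$ and all such $d$.*

*For $d=(2q-1)/(2q)$, the set $A_d(f)$ is the set of points at which the minimax rate fails for $f$.*

The dimension count follows the multifractal analysis of Sobolev functions, and the use of a random series is adapted from Fraysse and Jaffard (2006).

**Proof.** (i) Let $I_j(x)$ be the member of $\mathcal D_j$ that contains $x$. Lemma 3.1 with $s=q$ gives

$$\int_0^1\sum_j2^ju_{I_j(x)}\,dx=\sum_Iu_I<\infty .$$

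Hence $2^ju_{I_j(x)}\to0$ on a Borel set $\Omega$ of Lebesgue measure one. Put $n_j=\lfloor2^{(2q+1)j}\rfloor$. By (17), for $x\in\Omega$ and all large $j$,

$$\|w_{n_j,x}\|^2\le2^j\big(1+2^ju_{I_j(x)}\big)\le2^{j+1}. \tag{20}$$

Let $m_j=\lfloor(dj-\sqrt j)_+\rfloor$. The increments of this sequence are $0$ or $1$. Let $\nu$ be the law of $\sum_j(m_j-m_{j-1})\omega_j2^{-j}$, where the $\omega_j$ are independent fair bits. The support of $\nu$ is covered by $2^{m_j}$ closed arcs of length $2^{-j}$, and every arc of that length has mass at most $2^{1-m_j}$. Since $m_j/j\to d$, the mass distribution principle shows that every set of positive $\nu$-measure has Hausdorff dimension at least $d$. By Fubini's theorem we may rotate $\nu$ so that $\nu(\Omega)=1$.

Let $\mathcal G_j$ consist of the intervals in $\mathcal D_{j+5}$ that meet the support of $\nu$. There are at most $C2^{m_j}$ of them. By scaling one smooth bump, choose functions $0\le\chi_I\le1$ that equal one on $I$, vanish outside the concentric arc of length $3|I|$, and satisfy $\|\chi_I\|_q^2\le C|I|^{1-2q}$. With independent standard normal variables $\xi_I$, put

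$$f=\sum_{j\ge1}a_j\sum_{I\in\mathcal G_j}\xi_I\chi_I,\qquad a_j=j^3\,2^{-j(2q-1+d)/2}.$$

Then $E\|f\|_q^2\le C\sum_jj^62^{m_j-dj}<\infty$. So $f$ is a centered Gaussian element of $S_q$, and it lies in $S_q(B)$ with positive probability.

Fix $x\in\Omega$ in the support of $\nu$, and let $I=I_{j+5}(x)$. For large $j$, (20) gives

$$\langle w_{n_j,x},\chi_I\rangle^2\le2^{j+1}\cdot3\cdot2^{-j-5}<\tfrac14 .$$

The bias at sample size $n_j$ is $\bar f(x)+\langle w_{n_j,x},f-\bar f\rangle-f(x)$. It is an affine function of $\xi_I$, with slope at least $a_j/2$ in absolute value. Conditioning on the other variables, the probability that its absolute value is below $j^{-2}a_j$ is at most $2j^{-2}$. By the Borel–Cantelli lemma, almost surely

$$n_j^{(2q-1+d)/(2q+1)}R_{n_j}(x,f)\ge cj^2\quad\text{for all large }j.$$

By Fubini's theorem, $\nu(A_d(f))=1$ for almost every $f$. This proves (i).

(ii) Use the prior (10) with normal coefficients and $v_I=2^{-j}(j+1)^{-2}$ for $I\in\mathcal D_j$. It lives on $S_q$ because $\sum v_I<\infty$.

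Fix $f\in S_q$ and $d<d'<1$. By (8), the intervals with $\beta_I^2>|I|^{2q+d'}$ satisfy $\sum|I|^{d'}<\infty$. Thus every $x$ outside an $\mathcal H^{d'}$-null set belongs to only finitely many of the corresponding arcs $I^*$. For such $x$,

$$\sum_{I\in\mathcal D_j}|\beta_I\psi_I(x)|\le C_x2^{-ja},\qquad a=\frac{2q-1+d'}2\in(0,q),$$

where $C_x$ depends on $x$ and $f$.

Put $m=n^{1/(2q+1)}$ and let $n\ge2$. The posterior mean multiplies the empirical coefficients of level $j$ by $\sigma_j^2/(1+\sigma_j^2)$, where $\sigma_j^2=(m2^{-j})^{2q+1}(j+1)^{-2}$. The absolute bias at $x$ is therefore at most

$$C_x\sum_j2^{-ja}\min(1,\sigma_j^{-2})\le C_x'(\log n)^2m^{-a}.$$

The variance is at most

$$Cn^{-1}\sum_j2^j\min(1,\sigma_j^4)\le Cm/n=Cm^{-2q}.$$

Hence $R_n(x,f)=O\big((\log n)^4n^{-(2q-1+d')/(2q+1)}\big)$, and $x\notin A_d(f)$. It follows that $\mathcal H^{d'}(A_d(f))=0$. Letting $d'$ decrease to $d$ completes the proof. □
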